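\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,enumerate,fullpage,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\X}[1]{\boldsymbol{X_{#1}}}

\begin{document}

\title{Robust and structural ergodicity of stochastic reaction networks with unknown higher-order kinetics: a sharp threshold and polynomial-time tests}
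\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In [Briat \& Khammash, IFAC World Congress, 2017], the robust and structural ergodicity of unimolecular reaction networks were reduced to polynomial positivity problems, and a simpler structural test was given under an assumption on the conversion reactions. We remove this assumption and treat networks of arbitrary molecularity. First-order reactions follow mass action. The other propensities, including those of inflows of all the species, are unknown functions of the state that are polynomially bounded in the reactant counts. We show that a number $\gamma$, which extends the Perron--Frobenius eigenvalue, is a sharp threshold. If $\gamma<0$, every such kinetics is exponentially ergodic with converging moments; if $\gamma>0$, some such kinetics is transient. Moreover, $\gamma<0$ holds exactly when mixing times are logarithmic in the initial state, with a leading constant that is bounded over the kinetics of each degree. Whether $\gamma<0$ on a positive box of rates, or for all positive rates, is decided in polynomial time by linear programming. If the net products of the higher-order reactions are degraded, the latter test is also necessary for plain ergodicity under all rates and all such kinetics. For unimolecular networks it becomes a graph condition that is checked in linear time.
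\end{abstract}

\section{Introduction}

A synthetic circuit has to work in a host whose reaction rates are poorly known, and often at copy numbers that call for a stochastic model. The basic stability property of such a model is ergodicity. It is, for instance, the property that turns antithetic integral feedback into set-point tracking \cite{BGK16}. Gupta, Briat and Khammash \cite{GBK14} certify it by a vector $v>0$ such that $v^\top A<0$ and $v^\top S_b=0$, where $A$ is the characteristic matrix of the first-order reactions and $S_b$ is the stoichiometry matrix of the bimolecular ones. For design purposes, ergodicity is needed for all the rates in a box (\emph{robust} ergodicity) or for all positive rates (\emph{structural} ergodicity).

Interval and sign matrices give tractable but conservative answers \cite{BK16}. Briat and Khammash \cite{BK17} then obtained exact conditions for unimolecular networks. Their robust result \cite[Theorem~8]{BK17} involves the positivity of a determinant over the box, or a vector $v$ of degree up to $d-1$ in the rates, where $d$ is the number of species. The conditions of their main structural result \cite[Theorem~13]{BK17} also range over a continuum of rates, unless every conversion reaction has the form $\X{i}\to\X{j}$. For bimolecular networks, their conditions are sufficient only. They leave open whether the numerical machinery and the simplifying assumption can be dispensed with. In the extended account \cite{BK21}, the inexpensive structural test still needs additional assumptions.

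More recent work goes in other directions. First-order networks with fixed rates are classified in \cite{WKJ26}. Exponential ergodicity for all rates is known for first-order endotactic networks \cite{Xu26} and for two classes of bimolecular networks \cite{AK22}, and the preprints \cite{CC26,PDZ26} establish positive recurrence for weakly reversible mass-action networks. The closest work on nonlinear networks is that of Cappelletti and Howells \cite{CH26}. They give sufficient conditions for stability and for instability, each based on one linear function of the state. They allow conserved species, which our stability condition excludes.

We attach to a network of any molecularity a growth rate $\gamma$ and prove that it is the threshold for ergodicity when the higher-order kinetics is only known to be polynomially bounded (Theorem~\ref{th:threshold}). The condition $\gamma<0$ covers mass-action networks that have no linear Lyapunov function, and it needs no irreducibility hypothesis. We decide it in polynomial time on a positive box of rates (Theorem~\ref{th:robust}), and show that the polynomial vectors of the robust results of \cite{BK17} can always be taken constant (Corollary~\ref{cor:LP}). The main result, Theorem~\ref{th:main}, decides it in polynomial time for all positive rates. Its unimolecular case replaces \cite[Theorem~13]{BK17} by a linear-time graph test with no assumption on the reactions. For nonlinear networks, all our necessity statements refer to the whole class of kinetics, in the spirit of deterministic structural analysis \cite{BG14}. For mass action alone the conditions are sufficient but not necessary.

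Several ingredients have antecedents. The number $\gamma$ is a variant of von Neumann's expansion rate \cite{vN45}, which is used in \cite{GWDL26} to bound deterministic balanced growth. Stoichiometric criteria for boundedness and moment growth appear in \cite{Rat13}. The tractability of families of positive systems with independent rows or columns is known from \cite{BN09,FV10}. Building a hierarchy of linear functions by repeated linear programming is a standard method for vector addition systems \cite{BCK18}, and a similar iteration occurs in \cite[Lemma~4]{CH26}. The effect of a branching reaction inside a strongly connected component was identified by Unterberger and Nghe \cite{UN22} in their study of autocatalysis.

\textbf{Outline.} Section~\ref{sec:prel} describes the model and the growth rate. Section~\ref{sec:rob} contains the threshold theorem and the robust tests, and Section~\ref{sec:struct} contains the structural ones. Section~\ref{sec:ex} gives examples.

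\textbf{Notations.} We write $[d]=\{1,\ldots,d\}$, $e_i$ for the $i$-th unit vector, $\one$ for the vector of ones, $\one_T$ for the indicator vector of $T\subset[d]$ and $|x|$ for the $\ell^1$-norm. Vector inequalities are entrywise. For a Metzler matrix $A$, that is, one with nonnegative off-diagonal entries, $\lambda_{PF}(A)$ is the dominant eigenvalue. We use the Perron--Frobenius theory of such matrices \cite{BP94}; in particular, $A$ is Hurwitz stable if and only if $v^\top A<0$ for some $v>0$. The letter $C$ denotes positive constants that do not depend on the state and may change from line to line.

\section{Preliminaries on reaction networks}\label{sec:prel}

\subsection{Reaction networks}

A network has species $\X{1},\ldots,\X{d}$ and finitely many reactions. Reaction $k$ has reactant and product vectors $\zeta_k^l,\zeta_k^r\in\Z^d_{\ge0}$, and it moves the state from $x$ to $x+\zeta_k$, where $\zeta_k=\zeta_k^r-\zeta_k^l$, at rate $\lambda_k(x)$. The resulting Markov process $X(t)$ on $\Z^d_{\ge0}$ has generator
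\[
\cL f(x)=\sum_k\lambda_k(x)\big(f(x+\zeta_k)-f(x)\big).
\]
The reactions are divided into a set $\cU$ of \emph{linear} reactions and a set $\cF$ of \emph{free} reactions.

A linear reaction $k$ has a single reactant molecule, of species $i(k)$, arbitrary products, and propensity $\rho_kx_{i(k)}$. The rates $\rho=(\rho_k)_{k\in\cU}$ are independent parameters, as in \cite{BK17}. The \emph{characteristic matrix} is the Metzler matrix
\[
A(\rho)=\sum_{k\in\cU}\rho_k\zeta_ke_{i(k)}^\top .
\]
Since only the entry $i(k)$ of $\zeta_k$ can be negative,
\begin{equation}\label{eq:sign}
k\in\cU,\quad v\ge0,\quad v_{i(k)}=0\qquad\Longrightarrow\qquad v^\top\zeta_k\ge0.
\end{equation}

Each free reaction $k$ comes with a set $D_k\subset[d]$ of \emph{drivers}, the species that can make its propensity large. We write $S_f$ for the matrix with columns $\zeta_k$, $k\in\cF$. By convention, $\cF$ contains the $d$ inflows $\emptyset\to\X{i}$, with no drivers. Their propensities may be zero.

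\begin{define}
A \emph{kinetics of degree} $q\in\{1,2,\ldots\}$ is a family of functions $(\lambda_k)_{k\in\cF}$ on $\Z^d_{\ge0}$ such that $\lambda_k(x)=0$ unless $x\ge\zeta_k^l$ and, for some $C$,
\[
0\le\lambda_k(x)\le C\Big(1+\sum_{i\in D_k}x_i\Big)^q\qquad\text{for all }x.
\]
A kinetics is \emph{admissible} if it has degree $q$ for some $q$.
\end{define}

Unless stated otherwise, $\cU$ consists of all the first-order reactions and $D_k$ is the set of reactants of reaction $k$, although the proofs apply to any choice. Mass action is then admissible, and it remains so when the free propensities are multiplied by bounded functions of the state, such as Hill factors. The network is \emph{unimolecular} if all the free reactions have order zero and no drivers. For $T\subset[d]$ we put
\[
\cU(T)=\{k\in\cU:i(k)\in T\},\qquad\cF(T)=\{k\in\cF:D_k\cap T\ne\emptyset\},
\]
and we abbreviate $\cU(\{i\})$ to $\cU(i)$.

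\subsection{Ergodicity and mixing}

The process is \emph{ergodic} if it is nonexplosive and its law $P_t(x,\cdot)$ converges to one distribution $\pi$ for every $x\in\Z^d_{\ge0}$. It is \emph{exponentially ergodic} if the convergence is exponentially fast. For an ergodic process we set
\[
t_{\rm mix}(x)=\inf\{t:\|P_t(x,\cdot)-\pi\|_{TV}\le1/4\},\qquad
\tau=\limsup_{|x|\to\infty}\frac{t_{\rm mix}(x)}{\log|x|},
\]
and otherwise we set $\tau=\infty$. We denote by $\tau_q(\rho)$ the supremum of $\tau$ over all the kinetics of degree $q$, the linear rates being $\rho$. Thus $\tau_q(\rho)<\infty$ means that all these kinetics are ergodic and mix in logarithmic time, with a common bound on the leading constant.

We use the classical theorems of Foster and Harris in the following form. The reachability hypothesis makes every finite set a small set.

\begin{theorem}[\cite{MT93,HM11}]\label{th:foster}
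Suppose that the state $0$ can be reached from every state, and let $V\ge1$ have finite sublevel sets. If $\cL V\le-1$ outside a finite set, then the process is ergodic. If $\cL V\le C-cV$ with $c>0$, then the process is ergodic,
\[
\E_xV(X(t))\le e^{-ct}V(x)+C/c,
\]
and there are $C',\beta>0$ such that $|\E_xf(X(t))-\pi(f)|\le C'V(x)e^{-\beta t}$ whenever $|f|\le V$.
\end{theorem}

\subsection{The growth rate}

\begin{define}
A pair $(z,y)\in\R^d_{\ge0}\times\R^{\cF}_{\ge0}$ is \emph{supported} if $z\ne0$ and $\supp y\subset\cF(\supp z)$. For $\rho\ge0$, the \emph{growth rate} is
\[
\gamma(\rho)=\sup\big\{\alpha\in\R:\ A(\rho)z+S_fy\ge\alpha z\ \text{for some supported pair }(z,y)\big\}.
\]
\end{define}

Here $z$ describes a large population, and $y$ is a flux through the free reactions that this population can drive. The value $+\infty$ is allowed. Taking $y=0$ gives $\gamma(\rho)\ge\lambda_{PF}(A(\rho))$. For a unimolecular network $y$ must vanish, and the Collatz--Wielandt formula gives $\gamma(\rho)=\lambda_{PF}(A(\rho))$.

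\section{Robust ergodicity of reaction networks}\label{sec:rob}

\subsection{Preliminaries}

Let $\cP=[\rho^-,\rho^+]$ be a box with $0\le\rho^-\le\rho^+<\infty$, possibly a single point. Given an ordered partition $L_1,\ldots,L_J$ of $[d]$ into nonempty \emph{layers}, we always write $T_j=L_j\cup\cdots\cup L_J$ and $T_{J+1}=\emptyset$.

\begin{define}
A \emph{certificate of level} $\alpha$ for $\cP$ is such a partition together with vectors $v_1,\ldots,v_J\in\R^d_{\ge0}$ such that $v_j$ is positive on $L_j$, vanishes on $T_{j+1}$, and satisfies
\begin{equation}\label{eq:cert}
v_j^\top\zeta_k\le0\quad(k\in\cF(T_j)),\qquad v_j^\top(A(\rho)-\alpha I)e_i\le0\quad(i\in T_j,\ \rho\in\cP).
\end{equation}
\end{define}

The first lemma says that certificates give exactly the upper bounds on $\gamma$.

\begin{lemma}\label{lem:dual}
For $\alpha\in\R$, the following are equivalent:
\begin{enumerate}[(a)]
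\item $\gamma(\rho)\le\alpha$ for all $\rho\in\cP$.
\item There is a certificate of level $\alpha$ for $\cP$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume (b). Let $\rho\in\cP$ and let $(z,y)$ be supported with $A(\rho)z+S_fy\ge\beta z$. If $L_j$ is the first layer that meets $\supp z$, then $\supp z\subset T_j$, $\supp y\subset\cF(T_j)$ and $v_j^\top z>0$. Multiplying by $v_j^\top$ gives $\beta v_j^\top z\le\alpha v_j^\top z$, and (a) follows.

Assume (a). We claim that for every nonempty $T\subset[d]$ there is a $v\ge0$ with $v^\top\one_T>0$ that satisfies \eqref{eq:cert} with $T$ in place of $T_j$. If not, Farkas' lemma provides $y\ge0$ with support in $\cF(T)$ and numbers $z_{i\theta}\ge0$, indexed by $i\in T$ and the vertices $\theta$ of $\cP$, such that
\[
\sum_{i\in T}\sum_\theta z_{i\theta}(A(\theta)-\alpha I)e_i+S_fy\ge\one_T.
\]
Put $z_i=\sum_\theta z_{i\theta}$ on $T$ and $z_i=0$ elsewhere. For $k\in\cU(i)$, put $\rho_k=\sum_\theta z_{i\theta}\theta_k/z_i$ if $z_i>0$, and $\rho_k=\rho_k^-$ otherwise. Then $\rho\in\cP$. Column $i$ of $A$ is a linear function of the rates in $\cU(i)$ alone, so
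\[
(A(\rho)-\alpha I)z+S_fy\ge\one_T.
\]
Replace $z$ by $z+\varepsilon\one_T$ with $\varepsilon>0$ small. The left-hand side stays positive on $T$, and it stays nonnegative outside $T$ because $A(\rho)$ is Metzler. Now $\supp z=T$, so the pair is supported and $\gamma(\rho)>\alpha$. This contradiction proves the claim.

Apply the claim to $T_1=[d]$, call the vector $v_1$, let $L_1=T_1\cap\supp v_1$, and continue with $T_2=T_1\setminus L_1$ until no species is left. This gives (b).
\end{proof}

The second lemma puts lower bounds on $\gamma$ in a normal form, in which the species outside $\supp z$ are only borrowed and returned.

\begin{lemma}\label{lem:normal}
Let $\rho>0$, $A=A(\rho)$ and $\alpha<\gamma(\rho)$. There is a supported pair $(z,y)$, with $y$ integer, such that the following hold for $T=\supp z$:
\begin{enumerate}[(i)]
\item $(Az+S_fy)_i>\alpha z_i$ for all $i\in T$;
\item the vectors $S_fy$ and $\zeta_k$, $k\in\cU(T)$, vanish outside $T$.
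\end{enumerate}
\end{lemma}
\begin{proof}
There are supported pairs such that $Az+S_fy\ge\alpha z$ with strict inequality on $\supp z$. Choose one for which $T=\supp z$ is maximal. Both $Az$ and $Az+S_fy$ are nonnegative outside $T$. Suppose that one of them is positive at some $i\notin T$. For small $\varepsilon>0$, the vector
\[
Az+(1-\varepsilon)S_fy=\varepsilon Az+(1-\varepsilon)(Az+S_fy)
\]
exceeds $\alpha z$ on $T\cup\{i\}$ and is nonnegative elsewhere. For small $\varepsilon'>0$, the pair $(z+\varepsilon'e_i,(1-\varepsilon)y)$ then contradicts maximality.

Hence $Az$ and $S_fy$ vanish outside $T$. For $i\notin T$, the sum $(Az)_i=\sum_{k\in\cU(T)}\rho_kz_{i(k)}\zeta_{k,i}$ has nonnegative terms, so (ii) holds. The constraints $y\ge0$, $\supp y\subset\cF(T)$ and $(S_fy)_i=0$ for $i\notin T$ define a rational polyhedral cone, and (i) is an open condition. We may therefore take $y$ rational, and then integer by scaling $(z,y)$.
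\end{proof}

\subsection{Networks with fixed linear rates}

In this subsection $\rho>0$ is fixed, $A=A(\rho)$ and $\gamma=\gamma(\rho)$. We first turn a certificate into a Lyapunov function.

\begin{proposition}\label{prop:upper}
Suppose that $\gamma<0$, and let $0<c<|\gamma|$. For every kinetics of degree $q$ and every integer $p\ge1$, there is a polynomial $V\ge1$ on $\Z^d_{\ge0}$ such that
\[
\cL V\le C-cV,\qquad C^{-1}(1+|x|)^p\le V(x)\le C(1+|x|)^{pq^{d-1}}.
\]
\end{proposition}
\begin{proof}
Write $\gamma=-(c+2\varepsilon)$ and take a certificate of level $\gamma$ for $\{\rho\}$. Put $Y_j=1+v_j^\top x$ and $U_j=1+\sum_{i\notin T_j}x_i$. For an integer $s\ge1$, we bound $\cL Y_j^s$ by splitting the reactions into four groups.

The reactions in $\cF(T_j)$ do not increase $Y_j$. Those in $\cU(T_{j+1})$ do not change it, by \eqref{eq:sign} and \eqref{eq:cert}. The reactions outside $\cF(T_j)\cup\cU(T_j)$ have propensities at most $CU_j^q$, so they contribute at most $CY_j^{s-1}U_j^q$. Finally, by the binomial formula, the reactions in $\cU(L_j)$ contribute at most
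\[
sY_j^{s-1}\sum_{i\in L_j}x_i\,v_j^\top Ae_i+CY_j^{s-2}\sum_{i\in L_j}x_i\le s\gamma Y_j^s+CY_j^{s-1}U_j.
\]
Here we used \eqref{eq:cert}, the bound $x_i\le CY_j$ for $i\in L_j$, and $\sum_{i\in L_j}v_{j,i}x_i\ge Y_j-CU_j$. Adding the contributions and applying Young's inequality gives
\[
\cL Y_j^s\le-(c+\varepsilon)Y_j^s+CU_j^{sq}.
\]
Take $s_j=pq^{J-j}$. We have $U_1=1$. For $j\ge2$ we have $U_j\le C\sum_{l<j}Y_l$, and $s_jq\le s_l$ for $l<j$. So, for some constant $C_1$ and all $j$,
\[
\cL Y_j^{s_j}\le-(c+\varepsilon)Y_j^{s_j}+C_1\Big(1+\sum_{l<j}Y_l^{s_l}\Big).
\]
Choose $a_J,\ldots,a_1\ge1$, in this order, so that $\varepsilon a_l\ge C_1\sum_{j>l}a_j$. Then $V=\sum_ja_jY_j^{s_j}$ has the required properties.
\end{proof}

The converse requires a kinetics that realizes the flux $y$ of Lemma~\ref{lem:normal}. Firing the free reactions at rates proportional to $y$ is not enough, because the borrowed species could then perform a fast random walk and run out. We fire them in a cyclic order instead. Since a Markov process has no memory of its position in the cycle, we recover a suitable position from the state by minimizing a Lyapunov function.

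\begin{proposition}\label{prop:lower}
Let $\alpha\le0$ and $\alpha<\gamma$. Let $z,T$ be as in Lemma~\ref{lem:normal}, and put $m(x)=\min_{i\in T}x_i/z_i$. There are a kinetics of degree $1$ with constant positive inflows and constants $r,N_0,C>0$ such that
\begin{equation}\label{eq:exit}
\mathbb{P}_x\big(m(X(s))<N\text{ for some }s\le t\big)\le C\left(\frac{Ne^{|\alpha|t}}{m(x)}\right)^r
\end{equation}
whenever $m(x)\ge N\ge N_0$ and $t\ge0$.
\end{proposition}
\begin{proof}
\emph{Step 1: the kinetics.} Put $u=Az+S_fy$. Choose $\delta>0$ such that $u_i/z_i\ge\alpha+4\delta$ on $T$. Let $a=\max_{i\in T}|A_{ii}-u_i/z_i|$ and fix $r\ge\max\{1,ad/\delta\}$.

Let $n=|y|$, and let $k_1,\ldots,k_n$ be a list in which each reaction $k$ occurs $y_k$ times. Define
\[
g=S_fy/n,\qquad o_j=\zeta_{k_1}+\cdots+\zeta_{k_j}-jg\quad(0\le j\le n).
\]
Then $o_0=o_n=0$ and $\zeta_{k_{j+1}}=o_{j+1}-o_j+g$, and $g$ vanishes outside $T$. For real vectors $\xi$ that are positive on $T$, put
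\[
\Psi(\xi)=\sum_{i\in T}\Big(\frac{z_i}{\xi_i}\Big)^r,\qquad
\varphi(\xi)=1+\sum_{i\notin T}e^{-\xi_i},\qquad G=\varphi\Psi,
\]
and let
\[
W(x)=\min_{0\le j<n}G(x-o_j).
\]
Let $\Omega=\{x\in\Z^d_{\ge0}:m(x)\ge N_0\}$. For $N_0$ large, $W$ is defined on $\Omega$ and on all the states within one jump of $\Omega$. Since $1\le\varphi(x-o_j)\le C$, on these states we have
\begin{equation}\label{eq:Wm}
C^{-1}m(x)^{-r}\le W(x)\le Cm(x)^{-r}.
\end{equation}
For $x\in\Omega$, let $j(x)$ be the smallest minimizing index, and call $k_{j(x)+1}$ the reaction \emph{scheduled} at $x$. Nothing is scheduled outside $\Omega$. If $n=0$, we take $W=G$, $j(x)=0$, $o_0=g=0$ and schedule nothing.

Let $b_k=M$ for the $d$ inflows, where $M$ will be chosen last, and $b_k=1$ for the other free reactions. For $x\ge\zeta_k^l$ define
\[
\lambda_k(x)=\begin{cases}b_k+n\,m(x)&\text{if $k$ is scheduled at $x$,}\\ b_k&\text{otherwise.}\end{cases}
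\]
Every scheduled reaction has a driver in $T$, so this kinetics has degree $1$.

We claim that, for $N_0$ and $M$ large enough,
\begin{equation}\label{eq:driftW}
\cL W\le-r\alpha W\qquad\text{on }\Omega.
\end{equation}
Fix $x\in\Omega$, and write $m=m(x)$ and $\xi=x-o_{j(x)}$, so that $W(x)=G(\xi)$. Keeping the index $j(x)$ in the minimum gives $W(x+\zeta_k)\le G(\xi+\zeta_k)$ for every reaction. For the scheduled reaction, advancing the index by one modulo $n$ also gives $W(x+\zeta_k)\le G(\xi+g)$. Let $\chi=0$ if the scheduled reaction lacks a reactant at $x$, and $\chi=1$ otherwise. By Lemma~\ref{lem:normal}(ii), we get $\cL W(x)\le I_1+I_2$, where
\begin{align*}
I_1&=\varphi(\xi)\Big[\sum_{k\in\cU(T)}\rho_kx_{i(k)}\big(\Psi(\xi+\zeta_k)-\Psi(\xi)\big)+\chi nm\big(\Psi(\xi+g)-\Psi(\xi)\big)\Big],\\
I_2&=\sum_{k\in\cU\setminus\cU(T)}\rho_kx_{i(k)}\big(G(\xi+\zeta_k)-G(\xi)\big)+\sum_{k\in\cF:\,x\ge\zeta_k^l}b_k\big(G(\xi+\zeta_k)-G(\xi)\big).
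\end{align*}
The constants in the next two steps depend neither on $M$ nor on $N_0$, once $N_0$ is large.

\emph{Step 2: the term $I_1$.} For $i\in T$ put $t_i=mz_i/x_i\in(0,1]$. A bounded increment $h$ of $\xi_i$ changes the $i$-th term of $\Psi$ by
\[
-r\,(t_i/m)^r\,x_i^{-1}\big(h+O(1/x_i)\big).
\]
A reaction $k\in\cU(l)$ with $l\in T\setminus\{i\}$ has $\zeta_{k,i}\ge0$, so it does not increase this term. For an upper bound we may therefore lower its rate from $\rho_kx_l$ to $\rho_kmz_l$. After this, all the rates are $O(x_i)$. The $i$-th term thus contributes at most $-r(t_i/m)^r(\beta_i-C/m)$ to the bracket in $I_1$, where
\[
\beta_i=A_{ii}+\frac{t_i}{z_i}\Big(\sum_{l\in T\setminus\{i\}}A_{il}z_l+\chi(S_fy)_i\Big).
\]
The numbers $\beta_i$ are bounded and $\sum_i(t_i/m)^r=\Psi(x)=\Psi(\xi)(1+O(1/m))$. Hence $I_1\le C\Psi(\xi)$ in all cases. If $\chi=1$, then
\[
\beta_i=(1-t_i)A_{ii}+t_iu_i/z_i\ge\alpha+4\delta-a(1-t_i).
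\]
At least one $t_i$ equals $1$, and $t^r(1-t)\le1/r$ on $[0,1]$. By the choice of $r$,
\[
\sum_{i\in T}t_i^r\beta_i\ge(\alpha+4\delta)\sum_{i\in T}t_i^r-\frac{ad}{r}\ge(\alpha+3\delta)\sum_{i\in T}t_i^r.
\]
For $N_0$ large we conclude that $I_1\le-r(\alpha+2\delta)W(x)$ when $\chi=1$.

\emph{Step 3: the term $I_2$.} The inflows and the reactions in $\cU\setminus\cU(T)$ decrease no coordinate in $T$, so they do not increase $\Psi$. The other terms of $I_2$ have rate $1$ and multiply $\Psi$ by $1+O(1/m)$. For $i\notin T$, the jumps in $I_2$ that decrease coordinate $i$ have total rate at most $C(1+x_i)$, while the inflow of $\X{i}$ multiplies $e^{-\xi_i}$ by $e^{-1}<1/2$. Therefore
\[
I_2\le\Psi(\xi)\Big[\frac Cm+\sum_{i\notin T}e^{-\xi_i}\Big(C(1+x_i)-\frac M2\Big)\Big].
\]
A summand can be positive only if $1+x_i>M/(2C)$, so its positive part tends to zero as $M\to\infty$, uniformly in $x$. For $N_0$ and $M$ large, $I_2\le r\delta\Psi(\xi)\le r\delta W(x)$. With Step 2, this proves \eqref{eq:driftW} when $\chi=1$.

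If $\chi=0$ and $N_0$ is large, the missing reactant is some $i\notin T$, and $x_i<\max_k\zeta_{k,i}^l$. The corresponding summand tends to $-\infty$ as $M\to\infty$, uniformly over such $x$. Since $I_1\le C\Psi(\xi)$, we get $I_1+I_2\le0\le-r\alpha W(x)$ for $M$ large. This proves \eqref{eq:driftW}.

\emph{Step 4: the exit estimate.} The process is nonexplosive because its propensities grow at most linearly. Let $\sigma$ be the first time at which $m(X)<N$. By \eqref{eq:driftW}, the process $e^{r\alpha(t\wedge\sigma)}W(X(t\wedge\sigma))$ is a nonnegative local supermartingale, hence a supermartingale. Using $\alpha\le0$ and \eqref{eq:Wm}, we obtain
\[
e^{r\alpha t}\,C^{-1}N^{-r}\,\mathbb{P}_x(\sigma\le t)\le W(x)\le Cm(x)^{-r},
\]
which is \eqref{eq:exit}.
\end{proof}

When the drivers are the reactants, this kinetics is mass action with rate parameters that are positive bounded functions of the state. The two propositions together identify $\gamma$ as the threshold.

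\begin{theorem}\label{th:threshold}
Consider any network and any $\rho>0$.
\begin{enumerate}[(i)]
\item If $\gamma(\rho)<0$, then for every admissible kinetics the process is exponentially ergodic and, from every initial state, all its moments are bounded and converge. Moreover,
\[
\frac1{|\gamma(\rho)|}=\tau_1(\rho)\le\tau_q(\rho)\le\frac{q^{d-1}}{|\gamma(\rho)|}\qquad\text{for all }q.
\]
\item If $\gamma(\rho)\ge0$, then $\tau_1(\rho)=\infty$.
\item If $\gamma(\rho)>0$, then there is a kinetics of degree $1$ for which every state is transient.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\gamma<0$. Then $A$ is Hurwitz stable. The process made of the linear reactions alone has mean $e^{At}x\to0$, so some sequence of linear reactions leads from $x$ to $0$. Theorem~\ref{th:foster} and Proposition~\ref{prop:upper}, applied for every $p$, give exponential ergodicity and the statement on moments.

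Now take $p=1$. At time $q^{d-1}c^{-1}\log(1+|x|)$, the mean of $V$ is bounded independently of $x$. So the process lies in a fixed finite set with probability at least $7/8$. From each state of this set, a fixed additional time brings the distance to $\pi$ below $1/8$. Hence $\tau\le q^{d-1}/c$, and letting $c\uparrow|\gamma|$ gives the upper bound in (i).

Next let $\gamma$ be arbitrary, let $\alpha<\min\{\gamma,0\}$, and take the kinetics of Proposition~\ref{prop:lower}. If it is not ergodic, then $\tau=\infty$. Otherwise choose $N\ge N_0$ such that $\pi(m<N)\ge3/4$, and start from $x=s\one$ with $s$ a large integer. As long as the right-hand side of \eqref{eq:exit} is at most $1/4$, the distance to $\pi$ is at least $1/2$. Thus $t_{\rm mix}(s\one)\ge(\log s-C)/|\alpha|$. In both cases $\tau_1(\rho)\ge1/|\alpha|$. Letting $\alpha\uparrow\min\{\gamma,0\}$ proves (ii) and, since a kinetics of degree $1$ also has degree $q$, completes (i).

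For (iii), use Proposition~\ref{prop:lower} with $\alpha=0$. Given a state $x$, choose $N>\max\{N_0,m(x)\}$. The inflows lead from $x$ to a state $x'$ such that $m(x')\ge N$ and $C(N/m(x'))^r<1$. From $x'$, with positive probability, the process never enters the set $\{m<N\}$, which contains $x$. So $x$ is transient.
\end{proof}

\subsection{Networks with uncertain linear rates}

For $B\subset T\subset[d]$, define the polyhedral cone
\[
\cK(T,B)=\big\{v\ge0:\ v_i=0\ \ (i\in T\setminus B),\quad v^\top\zeta_k\le0\ \ (k\in\cF(T)\cup\cU(T\setminus B))\big\}.
\]
It does not depend on the rates, and it grows with $B$. Define also the sublinear functions
\[
h_i(v)=\max_{\rho\in\cP}v^\top A(\rho)e_i=\sum_{k\in\cU(i)}\max\{\rho_k^-v^\top\zeta_k,\ \rho_k^+v^\top\zeta_k\}.
\]
With one auxiliary variable per linear reaction, upper bounds on the $h_i(v)$ become linear constraints. A nonempty set $B\subset T$ is \emph{removable from $T$ over $\cP$} if some $v\in\cK(T,B)$ satisfies $h_i(v)<0$ for all $i\in B$. By \eqref{eq:sign}, such a $v$ is positive on $B$. It also follows from \eqref{eq:sign} that, when $\rho^->0$, an ordered partition carries a certificate of negative level if and only if each $L_j$ is removable from $T_j$.

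\begin{theorem}\label{th:robust}
For any network and any box $\cP$ with $\rho^->0$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\gamma(\rho)<0$ for all $\rho\in\cP$.
\item For all $\rho\in\cP$, every admissible kinetics is exponentially ergodic with bounded and converging moments, and $\tau_q(\rho)<\infty$ for all $q$.
\item There is a certificate of negative level for $\cP$.
\item Every nonempty $T\subset[d]$ has a subset that is removable from $T$ over $\cP$.
\end{enumerate}
For rational data, these statements are decided by at most $d^3$ linear programs of polynomial size.
\end{theorem}
\begin{proof}
Theorem~\ref{th:threshold} shows that (a) and (b) are equivalent, and Lemma~\ref{lem:dual} shows that (c) implies (a). Assume (a) and let $\rho\in\cP$. By Lemma~\ref{lem:dual} there is a partition whose layers are removable over $\{\rho\}$. The cones do not depend on the rates and the remaining inequalities are strict, so $\gamma$ is bounded above by a negative constant near $\rho$. By compactness $\sup_{\cP}\gamma<0$, and Lemma~\ref{lem:dual} gives (c). If (c) holds and $L_j$ is the first layer that meets $T$, then $v_j$ shows that $T\cap L_j$ is removable from $T$, which is (d). Conversely, under (d), successive removals from $[d]$ give (c).

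To find a removable subset of $T$, define for $B\subset T$
\[
\Phi(B)=\{i\in B:\ \text{some }v\in\cK(T,B)\text{ has }h_l(v)\le0\text{ for all }l\in T\text{ and }h_i(v)\le-1\}.
\]
Computing $\Phi(B)$ takes at most $d$ linear programs. Adding their solutions shows that a nonempty $B$ is removable if and only if $\Phi(B)=B$. The map $\Phi$ is monotone and $\Phi(B)\subset B$, so iterating it from $T$ finds its largest fixed point in at most $d$ evaluations. If this fixed point is empty, then (d) fails. Otherwise we remove it from $T$ and continue. Starting from $T=[d]$, at most $d$ rounds either refute (d) or establish (c).
\end{proof}

\subsection{Unimolecular and bimolecular networks}

The same duality settles the problems solved in \cite{BK17} with polynomial vectors.

\begin{corollary}\label{cor:LP}
Let $S_b$ be an integer matrix with $d$ rows, and let $\cP$ be a box with $\rho^-\ge0$. The following are equivalent:
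\begin{enumerate}[(a)]
\item For every $\rho\in\cP$ there is a $v>0$ such that $v^\top S_b\le0$ and $v^\top A(\rho)<0$.
\item One vector $v$ has these properties for all $\rho\in\cP$.
\item The following linear program in $(v,s)\in\R^d\times\R^{\cU}$ is feasible:
\[
v\ge\one,\qquad v^\top S_b\le0,\qquad s_k\ge\rho_k^\pm v^\top\zeta_k\ \ (k\in\cU),\qquad\sum_{k\in\cU(i)}s_k\le-1\ \ (i\in[d]).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Statements (b) and (c) are equivalent by the formula for $h_i$ and scaling, and (b) implies (a). Assume (a). Besides the inflows, take one free reaction for each column of $S_b$, with $D_k=[d]$. The vector given by (a) at a point $\rho$ is a one-layer certificate, of some negative level, for all the nearby points of $\cP$. By compactness and Lemma~\ref{lem:dual}, there is a certificate of some level $\alpha<0$ for $\cP$. The choice of drivers gives $v_j^\top S_b\le0$ for every $j$. For $t>0$, the vector $v=\sum_jt^jv_j$ is positive, and for $i\in L_j$ we have $h_i(v)\le\alpha v_{j,i}t^j+O(t^{j+1})$. Taking $t$ small gives (b).
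\end{proof}

With $S_b=0$, this lowers the degree $d-1$ in \cite[Theorem~8]{BK17} to zero; that case can also be deduced from \cite{BN09,FV10}. With $[S_b\ \ {-S_b}]$ in place of $S_b$, it shows that the polynomial condition of \cite[Proposition~10]{BK17} and the constant one of \cite[Proposition~11]{BK17} are equivalent, and that neither requires enumerating the vertices of $\cP$.

\section{Structural ergodicity of reaction networks}\label{sec:struct}

\subsection{A preliminary result}

The \emph{species graph} has vertex set $[d]$ and an edge $i\to j$ whenever some reaction in $\cU(i)$ has $\X{j}$ among its products. By a \emph{component} we mean a strongly connected component of this graph. For $k\in\cU$, let
\[
\nu_k=\sum_{j\in\cC}\zeta^r_{k,j},\qquad\text{where $\cC$ is the component of }i(k).
\]
This is the number of molecules that the reaction returns to the component of its reactant. Part (i) below is a version of the autocatalysis criterion of \cite{UN22}; we include a short proof.

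\begin{lemma}\label{lem:graph}
\begin{enumerate}[(i)]
\item If $\nu_k\ge2$ for some $k\in\cU$, then $\lambda_{PF}(A(\rho))>0$ for some $\rho>0$.
\item Suppose that $\nu_k\le1$ for all $k\in\cU$, and let $\rho>0$. Then $A(\rho)$ is Hurwitz stable if and only if every component $\cC$ has a reaction $k\in\cU(\cC)$ with $\nu_k=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
After reordering the species, $A(\rho)$ is block triangular, with one diagonal block $A_{\cC}(\rho)$ for each component.

For (i), let $i=i(k)$, let $\cC$ be its component, and put $k_i=k$. For each $j\in\cC\setminus\{i\}$, choose $k_j\in\cU(j)$ that produces the next vertex on a shortest path from $j$ to $i$. Give these reactions rate $1$ and all the others rate $0$. The block of $\cC$ is then $\Gamma-I$, where column $j$ of $\Gamma\ge0$ is the restriction of $\zeta^r_{k_j}$ to $\cC$. Since $\one^\top\Gamma\ge\one^\top$, the vector $\one^\top\Gamma^s$ is nondecreasing in $s$. If the distance from $j$ to $i$ is $s$, then $\Gamma^se_j\ge e_i$, and so $\one^\top\Gamma^{s+1}e_j\ge\nu_k\ge2$. Hence $\one^\top\Gamma^{|\cC|}\ge2\cdot\one^\top$, and $\lambda_{PF}(\Gamma-I)>0$. By continuity, $\lambda_{PF}(A(\rho))$ remains positive when the zero rates are made small and positive.

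For (ii), the block $A_{\cC}(\rho)$ is irreducible or of size one, so it has a positive right Perron vector $u$. Summing the entries of the eigenvalue equation gives
\[
\lambda_{PF}(A_{\cC}(\rho))\,\one^\top u=\sum_{k\in\cU(\cC)}\rho_ku_{i(k)}(\nu_k-1).
\]
The right-hand side is negative exactly when one of these $\nu_k$ is zero.
\end{proof}

\subsection{Main result}

One part of the theorem uses the following hypothesis.
\begin{enumerate}
\item[(H)] If $\zeta_{k,i}>0$ for some $k\in\cF$ with $D_k\ne\emptyset$, then the degradation $\X{i}\to\emptyset$ is one of the linear reactions.
\end{enumerate}
It holds vacuously for unimolecular networks. It also holds whenever all the species are degraded or diluted, as in a growing cell.

\begin{theorem}\label{th:main}
For a network of arbitrary molecularity, the following are equivalent:
\begin{enumerate}[(a)]
\item $\gamma(\rho)<0$ for all $\rho>0$.
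\item For all $\rho>0$, every admissible kinetics is exponentially ergodic with bounded and converging moments, and $\tau_q(\rho)<\infty$ for all $q$.
\item The species can be renumbered and divided into consecutive layers $L_1,\ldots,L_J$ so that, for each $j$ and each $i\in L_j$, there is a vector $w_i\in\cK(T_j,L_j)$ with
\[
w_i^\top\zeta_k\le0\ \text{ for all $k\in\cU$ with }i(k)\ge i,\qquad w_i^\top\zeta_k<0\ \text{ for some }k\in\cU(i).
\]
\end{enumerate}
These statements are decided by at most $d^3$ linear programs of polynomial size, which do not involve the rates. Under (H), they are also equivalent to
\begin{enumerate}[(a)]\setcounter{enumi}{3}
\item The process is ergodic for all $\rho>0$ and every admissible kinetics.
\end{enumerate}
For a unimolecular network, they are further equivalent to each of
\begin{enumerate}[(a)]\setcounter{enumi}{4}
\item $A(\rho)$ is Hurwitz stable for all $\rho>0$.
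\item Every linear reaction has $\nu_k\le1$, and every component $\cC$ has a reaction $k\in\cU(\cC)$ with $\nu_k=0$.
\end{enumerate}
Statement (f) can be checked in time linear in the size of the network.
\end{theorem}
\begin{proof}
The equivalence of (a) and (b) is contained in Theorem~\ref{th:threshold}.

\emph{Proof that (c) implies (a).} Fix $\rho>0$, and let $v_j=\sum_{l\in L_j}t^lw_l\in\cK(T_j,L_j)$ with $t>0$. For $i\in L_j$ we have $w_l^\top A(\rho)e_i\le0$ when $l<i$, and $w_i^\top A(\rho)e_i<0$. Therefore
\[
v_j^\top A(\rho)e_i\le t^i\big(w_i^\top A(\rho)e_i+O(t)\big)<0
\]
for small $t$. So each $L_j$ is removable from $T_j$ over $\{\rho\}$, and $\gamma(\rho)<0$ by Lemma~\ref{lem:dual}.

\emph{Proof that (a) implies (c).} For $B\subset T$, consider the following procedure, which starts with $Q=T$. As long as there is a $w\in\cK(T,B)$ such that
\begin{equation}\label{eq:peel}
w^\top\zeta_k\le0\quad(k\in\cU(Q)),\qquad\sum_{k\in\cU(Q)}w^\top\zeta_k\le-1,
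\end{equation}
pick $k\in\cU(Q)$ with $w^\top\zeta_k<0$ and delete $i(k)$ from $Q$. Let $\Phi_T(B)$ be the set of deleted species. By \eqref{eq:sign}, $\Phi_T(B)\subset B$. A vector that permits the deletion of a species still does so after other species have been deleted or $B$ has been enlarged. Hence $\Phi_T(B)$ does not depend on the choices made, and $\Phi_T$ is monotone.

We claim that, under (a), $\Phi_T$ has a nonempty fixed point for every nonempty $T$. For each integer $N\ge1$, Theorem~\ref{th:robust} gives a set that is removable from $T$ over the box $[1/N,N]^{\cU}$. Some set $B\ne\emptyset$ occurs for infinitely many $N$. Since the boxes exhaust the positive orthant, for every $\rho>0$ there is a $v\in\cK(T,B)$ such that
\begin{equation}\label{eq:rem}
v^\top A(\rho)e_i<0\quad(i\in B),\qquad v^\top A(\rho)e_i\le0\quad(i\in T\setminus B).
\end{equation}
Suppose that the final set $Q=T\setminus\Phi_T(B)$ meets $B$. Since \eqref{eq:peel} has no solution in $\cK(T,B)$, Farkas' lemma gives numbers $\mu_k\ge0$ such that
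\[
\sum_{k\in\cU(Q)}(1+\mu_k)\,w^\top\zeta_k\ge0\qquad\text{for all }w\in\cK(T,B).
\]
Take $\rho_k=1+\mu_k$ on $\cU(Q)$ and $\rho_k=1$ elsewhere. The last inequality becomes $\sum_{i\in Q}w^\top A(\rho)e_i\ge0$, which contradicts \eqref{eq:rem} for $w=v$. So $\Phi_T(B)=B$, as claimed.

Now start from $T_1=[d]$, let $L_j$ be the largest fixed point of $\Phi_{T_j}$, and put $T_{j+1}=T_j\setminus L_j$. By the claim, this exhausts the species. Number the species of each layer in the order in which they are deleted when computing $\Phi_{T_j}(L_j)$, and let $w_i$ be the vector used to delete $i$. This gives (c).

\emph{The test.} The construction just given either produces (c), or meets an empty largest fixed point and so refutes (a). It has at most $d$ rounds. Each round finds the largest fixed point by at most $d$ evaluations of $\Phi_T$, starting from $B=T$. Each evaluation takes at most $|B|\le d$ linear programs \eqref{eq:peel}, since it can stop once all of $B$ is deleted.

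\emph{Statement (d).} Clearly (b) implies (d). Assume (d) and (H). By Theorem~\ref{th:threshold}(iii), $\lambda_{PF}(A(\rho))\le\gamma(\rho)\le0$ for all $\rho>0$. Lemma~\ref{lem:graph}(i) then gives $\nu_k\le1$ for all $k\in\cU$. Suppose that some component has no reaction with $\nu_k=0$. With unit inflows and all the other free propensities zero, the number of molecules in that component never decreases and tends to infinity, contrary to (d). So $A(\rho)$ is Hurwitz stable for all $\rho>0$, by Lemma~\ref{lem:graph}(ii).

Fix $\rho>0$, and let $\rho'$ be obtained by halving the rates of the degradations $\X{i}\to\emptyset$. By Lemma~\ref{lem:dual} there is a certificate of level $0$ for $\{\rho'\}$. Its vectors satisfy $v_j\in\cK(T_j,L_j)$ and $v_j^\top A(\rho)e_i\le0$ for $i\in L_j$, with strict inequality if $\X{i}$ has a degradation reaction. Let $E$ be the set of species of $L_j$ that have none. Principal submatrices of a Hurwitz stable Metzler matrix are Hurwitz stable. So there is a $u\ge0$ with support $E$ such that $u^\top A(\rho)e_i<0$ for all $i\in E$; we take $u=0$ if $E$ is empty.

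We check that $u\in\cK(T_j,L_j)$. For $k\in\cF(T_j)$, hypothesis (H) gives $u^\top\zeta_k\le0$. For $k\in\cU(T_{j+1})$, the vector $\zeta_k$ is nonnegative on $\supp v_j$ and $v_j^\top\zeta_k\le0$. Hence $\zeta_k$ vanishes on $L_j$, and $u^\top\zeta_k=0$. For small $\varepsilon>0$, the vector $v_j+\varepsilon u$ thus shows that $L_j$ is removable from $T_j$ over $\{\rho\}$. As this holds for every $j$, we get $\gamma(\rho)<0$, which is (a).

\emph{Statements (e) and (f).} For a unimolecular network $\gamma(\rho)=\lambda_{PF}(A(\rho))$, so (a) and (e) coincide. Lemma~\ref{lem:graph} shows that (e) and (f) are equivalent. The components are found in linear time by depth-first search, and one pass through the reactions then checks (f).
\end{proof}

Statement (e) is the property characterized in \cite[Theorem~13]{BK17}, and it is the stability hypothesis placed on the plant in the antithetic control theorem of \cite{BGK16}. Statement (f) decides it for arbitrary conversion and catalytic reactions. Note also that, if every higher-order reaction is given the driver set $[d]$, the proof of Corollary~\ref{cor:LP} shows that $\gamma(\rho)<0$ amounts to the existence of $v>0$ with $v^\top S_b\le0$ and $v^\top A(\rho)<0$. The same test therefore decides whether this linear condition holds for all positive rates.

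\section{Examples}\label{sec:ex}

\subsection{Example 1 - Conversions with several products}

Consider the linear reactions
\[
\X{1}\to2\X{2},\qquad\X{2}\to\X{1},\qquad\X{1}\to\emptyset,\qquad\X{2}\to\emptyset.
\]
There is no catalytic reaction, and at unit rates the characteristic matrix
\[
A=\begin{bmatrix}-2&1\\2&-2\end{bmatrix}
\]
is Hurwitz stable. The unit-rate test of \cite[Theorem~13(f)]{BK17}, if applied outside its assumption, would thus accept the network. However, the first reaction has $\nu_k=2$, so the network is not structurally stable. The assumption cannot simply be deleted from that test.

By contrast, let an mRNA alternate between two states and release a burst of $b\ge1$ proteins in each cycle:
\[
\X{1}\to\X{2}+b\X{3},\qquad\X{2}\to\X{1},\qquad\X{2}\to\emptyset,\qquad\X{3}\to\emptyset.
\]
This network also violates the assumption. Its components are $\{1,2\}$ and $\{3\}$, and the numbers $\nu_k$ are $1,1,0,0$. By Theorem~\ref{th:main}(f), it is structurally ergodic for every $b$.

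\subsection{Example 2 - Gene expression with a leaky antithetic controller}

Let an mRNA $M$ be translated by a fluctuating pool of ribosomes $R$ into a protein $P$, which sequesters the mRNA in a complex $Y$. The controller species are $Z_1$ and $Z_2$:
\begin{gather*}
\emptyset\to R,\qquad M+R\to M+R+P,\qquad M+P\rightleftharpoons Y,\qquad Y\to P,\\
\emptyset\to Z_1,\qquad Z_1\to Z_1+M,\qquad P\to P+Z_2,\qquad Z_1+Z_2\to\emptyset.
\end{gather*}
In addition, every species other than $Y$ is degraded. Under mass action, $\cL(v^\top x)$ grows quadratically along $x=s(e_M+e_R)$ for every $v>0$. So no positive linear function is a Lyapunov function, whatever the rates. The network has no bounded species and is not weakly reversible.

Take the ordered layers $L_1=(Z_1,R,M,Y)$ and $L_2=(P,Z_2)$, with
\[
w_{Z_1}=e_{Z_1},\quad w_R=e_R,\quad w_M=w_Y=e_M+e_Y,\quad w_P=e_P,\quad w_{Z_2}=e_{Z_2}.
\]
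Translation increases $w_P^\top x$, but it has no driver in $T_2$ and so imposes no constraint on $w_P$. The other inequalities of Theorem~\ref{th:main}(c) are read off from the reactions. The network is therefore exponentially ergodic, with converging moments and logarithmic mixing time, for all positive rates and every admissible kinetics.

\subsection{Example 3 - The limits of the converse statements}

Hypothesis (H) cannot be omitted from the equivalence with (d). Consider
\[
\X{1}\xrightarrow{\rho_1}\X{2},\qquad\X{2}\xrightarrow{\rho_2}\emptyset,\qquad2\X{2}\to\X{1}+\X{2}.
\]
The vector $\one$ is a one-layer certificate of level $0$. For small $\varepsilon>0$, the choice $z=(1,\varepsilon)^\top$, with flux $\rho_1-\rho_2\varepsilon$ through the last reaction, shows that $\gamma\ge-\rho_2\varepsilon$. Hence $\gamma(\rho)=0$ for all $\rho>0$, and $\tau_1(\rho)=\infty$.

Nevertheless, every admissible kinetics is ergodic. Let each inflow be bounded by $C_0$, and the last propensity by $C_0(1+x_2)^q$. Choose an integer $b$ with $\rho_2b\ge2C_0+2$, and put
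\[
V(x)=1+x_1+x_2+\kappa\max\{b-x_2,0\},\qquad\kappa=\big(\rho_2b+C_0(1+b)^q\big)^{-1}.
\]
Then $\cL V\le-1$ when $x_2\ge b$, and $\cL V\le C-\kappa\rho_1x_1$ when $x_2<b$. The linear reactions lead from every state to $0$, so Theorem~\ref{th:foster} applies.

The converse statements also need the whole class of kinetics. The network $\X{1}\to2\X{1}$, $\X{1}\to\emptyset$, $2\X{1}\to\X{1}$ has $\gamma>0$ when the first rate exceeds the second. Under mass action it is ergodic for all positive rates, as $V(x)=1+x_1$ shows.

\section{Conclusion}

For networks of any molecularity with unknown, polynomially bounded higher-order kinetics, the growth rate $\gamma$ plays the role that the Perron--Frobenius eigenvalue plays for unimolecular networks. Its negativity on a positive box, or on the whole positive orthant, can be decided in polynomial time. In the unimolecular case, one linear program and one graph search replace the polynomial methods and the simplifying assumption of \cite{BK17}. We have not characterized plain ergodicity in the critical case $\gamma=0$, nor structural ergodicity under mass action alone. Example~3 shows that both questions need information beyond $\gamma$.

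\begin{thebibliography}{99}

\bibitem{BGK16} C. Briat, A. Gupta and M. Khammash, ``Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks,'' \emph{Cell Systems}, vol.~2, 2016.

\bibitem{GBK14} A. Gupta, C. Briat and M. Khammash, ``A scalable computational framework for establishing long-term behavior of stochastic reaction networks,'' \emph{PLoS Computational Biology}, vol.~10, e1003669, 2014.

\bibitem{BK16} C. Briat and M. Khammash, ``Robust ergodicity and tracking in antithetic integral control of stochastic biochemical reaction networks,'' \emph{55th IEEE Conference on Decision and Control}, 2016; arXiv:1607.07080.

\bibitem{BK17} C. Briat and M. Khammash, ``Robust and structural ergodicity analysis of stochastic biomolecular networks involving synthetic antithetic integral controllers,'' \emph{20th IFAC World Congress}, 2017. Numbering refers to the expanded version, arXiv:1703.00319.

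\bibitem{BK21} C. Briat and M. Khammash, ``Ergodicity, output-controllability, and antithetic integral control of uncertain stochastic reaction networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, 2021; arXiv:2001.02116.

\bibitem{WKJ26} B. Wu, H. Kang and C. Jia, ``Long-time behavior of reducible stochastic linear reaction networks: a spectral and structural classification,'' arXiv:2610.11443, 2026.

\bibitem{Xu26} C. Xu, ``Exponential ergodicity of first order endotactic stochastic reaction systems,'' arXiv:2601.00176, 2026.

\bibitem{AK22} D. F. Anderson and J. Kim, ``Mixing times for two classes of stochastically modeled reaction networks,'' arXiv:2209.06988, 2022.

\bibitem{CC26} D. Cappelletti and G. Cuniberti, ``Positive recurrence of weakly reversible stochastic reaction networks with mass-action kinetics,'' arXiv:2611.32819, 2026.

\bibitem{PDZ26} S. Peng et al., ``Weakly reversible stochastic mass-action systems are positive recurrent,'' arXiv:2611.36789, 2026.

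\bibitem{CH26} D. Cappelletti and A. Howells, ``Stability and instability conditions for asymptotically linear stochastic reaction networks with bounded nonlinearity,'' arXiv:2612.34476, 2026.

\bibitem{BG14} F. Blanchini and G. Giordano, ``Piecewise-linear Lyapunov functions for structural stability of biochemical networks,'' \emph{Automatica}, vol.~50, 2014.

\bibitem{vN45} J. von Neumann, ``A model of general economic equilibrium,'' \emph{Review of Economic Studies}, vol.~13, 1945.

\bibitem{GWDL26} P. Gagrani, J. Wang, Y. De Decker and D. Lacoste, ``Topological bounds on the dynamical growth rate of chemical reaction networks,'' arXiv:2603.02627, 2026.

\bibitem{Rat13} M. Rathinam, ``Moment growth bounds on continuous time Markov processes on non-negative integer lattices,'' arXiv:1304.5169, 2013.

\bibitem{BN09} V. D. Blondel and Y. Nesterov, ``Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol.~31, 2009.

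\bibitem{FV10} E. Fornasini and M. E. Valcher, ``Linear copositive Lyapunov functions for continuous-time positive switched systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, 2010.

\bibitem{BCK18} T. Br\'azdil, K. Chatterjee, A. Ku\v{c}era, P. Novotn\'y, D. Velan and F. Zuleger, ``Efficient algorithms for asymptotic bounds on termination time in VASS,'' \emph{33rd ACM/IEEE Symposium on Logic in Computer Science}, 2018.

\bibitem{UN22} J. Unterberger and P. Nghe, ``Stoechiometric and dynamical autocatalysis for diluted chemical reaction networks,'' \emph{Journal of Mathematical Biology}, vol.~85, 2022.

\bibitem{BP94} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{MT93} S. P. Meyn and R. L. Tweedie, ``Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes,'' \emph{Advances in Applied Probability}, vol.~25, 1993.

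\bibitem{HM11} M. Hairer and J. C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.

\end{thebibliography}

\end{document}
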